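# Oracle Lower Bounds and Sharp Goldstein Error Bounds for Nonsmooth $H_\infty$ Output-Feedback Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast first-order policy search can solve full-order output-feedback $H_\infty$ problems when the rate may not depend on dimension. Soleymani and Jaillet analyze interpolated normalized gradient descent (INGD) on compact exact slices of the convex lift. Under a linear continuity modulus for the subdifferential, their bound gives accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-4})$ oracle calls. We construct plants with uniformly conditioned slices and $O(\varepsilon^{-2})$ inputs and outputs on which every randomized method needs $\Omega(\varepsilon^{-2})$ calls in the worst case, even if each call returns the exact cost and the whole Clarke subdifferential. INGD needs $\Omega(\varepsilon^{-3})$ calls for every fixed radius. We also prove that, on such slices, the value gap is at most linear in the Goldstein residual and radius, with no continuity assumption. As long as the iterates keep uniformly conditioned, nearly exact certificates, this gives $\tilde O(\varepsilon^{-3})$ calls for INGD and $\tilde O(\varepsilon^{-5/2})$ for a momentum method. The latter bound becomes $\tilde O(\varepsilon^{-2})$ when exact certificates vary in a Lipschitz way along the run.

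## I. Introduction

Policy search treats a control design as an optimization problem that is accessed through costs and gradients. For the linear-quadratic regulator, this access suffices for fast global convergence [2]. For $H_\infty$ control the cost is nonsmooth as well as nonconvex, and the number of evaluations needed is much less understood.

Guo and Hu [3] showed that stationary state-feedback gains are optimal, and asked how approximate stationarity controls the value gap. Tang and Zheng [4] proved the optimality of nondegenerate stationary output-feedback controllers, an argument later developed into extended convex lifting [5]. Quantitative results for state feedback appear in [6], [7]. For weakly convex functions that become convex under an invertible change of variables, the subgradient method needs $\tilde O(\varepsilon^{-3})$ steps [8].

Our starting point is the work of Soleymani and Jaillet [1]. They bound the gap on a compact exact slice by a multiple of the Clarke residual. They then apply INGD [9], [10], which finds a Goldstein point of radius $\delta$ and residual $\tau$ in $\tilde O(\delta^{-1}\tau^{-3})$ calls. The resulting gap is $O(\tau+\psi_K(\delta))$, where $\psi_K$ is an assumed continuity modulus of the subdifferential [1, Theorem 15]. A linear modulus thus gives the rate $\tilde O(\varepsilon^{-4})$.

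We locate the limits of this guarantee through four results.

1. No randomized method has a dimension-free rate better than $\varepsilon^{-2}$. This holds with unrestricted queries and an oracle that returns the whole subdifferential (Theorem 5).
2. INGD cannot beat $\varepsilon^{-3}$ with any fixed radius, even on runs that remain on the exact slice (Theorem 6).
3. The modulus $\psi_K$ is unnecessary. The gap is $O(\tau+\delta)$, and both terms are sharp (Corollary 8 and Remark 9).
4. While the iterates remain certified, the upper bounds in the table hold (Theorem 10).

| Methods | Lower bound | Conditional upper bound |
|---|---|---|
| INGD, fixed radius | $\varepsilon^{-3}$ | $\varepsilon^{-3}\log(1/\varepsilon)$ |
| All, with Lipschitz certificates | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| All | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}\log(1/\varepsilon)$ |

As in [1], we do not prove that iterates remain certified on a general plant. We also do not close the gap in the last row.

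*Relation to other lower bounds:* The convex lower bound $\varepsilon^{-2}$ is classical [12], and Kornowski [13] proved tight bounds for finding Goldstein points with zero-respecting methods. These results choose the objective from a large function class, so they do not apply to $H_\infty$ costs. In our family, one exact answer can depend on every unknown plant parameter. The oracle also finds leading singular vectors itself, unlike the matrix-vector oracle of [14]. We therefore bound what it reveals by a counting argument of Kac–Rice type [15].

## II. Problem Definition

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm.

### A. Policy search and peak subgradients

The plant is
$$\dot x=Ax+B_1w+B_2u,\quad z=C_1x+D_{11}w+D_{12}u,\quad y=C_2x+D_{21}w,$$
with $(A,B_1),(A,B_2)$ controllable and $(C_1,A),(C_2,A)$ observable. A full-order controller is
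$$\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=K\begin{bmatrix}y\\ \xi\end{bmatrix},\qquad K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix},\qquad \dim\xi=\dim x.$$
The closed loop has state $v=(x,\xi)$, matrices $A_{\rm cl},B_{\rm cl},C_{\rm cl},D_{\rm cl}$, and transfer matrix $T$. On the set $\mathcal C$ where $A_{\rm cl}$ is Hurwitz, the cost is
$$J(K)=\max\{\operatorname{Re}\zeta^*T(i\omega)w:\ \omega\in\mathbb R\cup\{\infty\},\ \|w\|=\|\zeta\|=1\}.$$
Its infimum is $J^*$. We call a maximizer $(\omega,w,\zeta)$ a *peak*. Its state $v$ and costate $p=(p_1,p_2)$ solve
$$\dot v=A_{\rm cl}v+B_{\rm cl}w,\qquad -\dot p=A_{\rm cl}^\top p+C_{\rm cl}^\top\zeta .$$
For finite $\omega$, the dot means multiplication by $i\omega$. For $\omega=\infty$, we set $v=p=0$ and let these equations define $\dot v,\dot p$.

Put $q=B_2^\top p_1+D_{12}^\top\zeta$, $\hat q=(q,p_2)$, $\hat y=(y,\xi)$ and $\eta=D_K^\top q+B_K^\top p_2$. Then
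$$K\hat y=(u,\dot\xi),\quad K^\top\hat q=(\eta,-\dot p_2),\quad -\dot p_1=A^\top p_1+C_1^\top\zeta+C_2^\top\eta. \tag{1}$$
The gradient of $\operatorname{Re}\zeta^*T(i\omega)w$ in $K$ is the *peak subgradient* $\operatorname{Re}(\hat q\hat y^*)$. It has rank at most two.

**Proposition 1** ([17], [18]). *The cost $J$ is locally Lipschitz. Its Clarke subdifferential $\partial J(K)$ is the convex hull of the peak subgradients, and $J'(K;V)=\max_{g\in\partial J(K)}\langle g,V\rangle$.*

Along a segment $[K,K+V]\subset\mathcal C$, the cost is differentiable almost everywhere, and at such points all subgradients give the same $\langle g,V\rangle$. A subgradient $g$ taken at a uniformly random point of the segment therefore satisfies
$$\mathbb E\langle g,V\rangle=J(K+V)-J(K). \tag{2}$$
The Goldstein subdifferential $\partial_\delta J(K)$ is the convex hull of all $\partial J(K')$ with $\|K'-K\|\le\delta$.

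### B. Certificates and their conditioning

A *certificate* is a triple $(K,P,\gamma)$ with $K\in\mathcal C$, $P\succ0$, $P_{12}$ invertible, and
$$N:=\begin{bmatrix}A_{\rm cl}^\top P+PA_{\rm cl}&PB_{\rm cl}&C_{\rm cl}^\top\\ B_{\rm cl}^\top P&-\gamma I&D_{\rm cl}^\top\\ C_{\rm cl}&D_{\rm cl}&-\gamma I\end{bmatrix}\preceq0 .$$
Its *slack* is $\gamma-J(K)\ge0$, and it is *exact* if the slack is zero.

We use the lift of [19], [4]. Set $X=(P^{-1})_{11}$, $Y=P_{11}$ and $U=(P^{-1})_{21}=P_{12}^{-1}(I-YX)$. The lifted point $\mathbf z=(X,Y,M,H,F,L,\gamma)$ is defined by
$$\begin{bmatrix}L&F\\H&M-YAX\end{bmatrix}=\begin{bmatrix}I&0\\YB_2&P_{12}\end{bmatrix}K\begin{bmatrix}I&C_2X\\0&U\end{bmatrix}. \tag{3}$$
The substitution $v=(Xa+b,Ua)$ gives $Pv=(a+Yb,P_{12}^\top b)$. It turns the quadratic form of $N$ in $(v,w,\zeta)$ into the form of a matrix $\mathcal M(\mathbf z)$ in $\mu=(a,b,w,\zeta)$:
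$$\begin{aligned}\tfrac12\langle\mu,\mathcal M(\mathbf z)\mu\rangle={}&\langle A^\top a+C_1^\top\zeta,Xa\rangle+\langle b,Y(Ab+B_1w)\rangle\\&+\langle b,Ma+H\bar y\rangle+\langle\bar q,Fa+L\bar y\rangle\\&-\tfrac\gamma2(\|w\|^2+\|\zeta\|^2)+(\text{terms free of }\mathbf z).\end{aligned} \tag{4}$$
Here $\bar q=B_2^\top a+D_{12}^\top\zeta$ and $\bar y=C_2b+D_{21}w$.

Let $\mathcal F$ be the convex set on which $\mathcal M(\mathbf z)\preceq0$ and $\left[\begin{smallmatrix}X&I\\I&Y\end{smallmatrix}\right]\succ0$. For each fixed invertible $P_{12}$, equation (3) decodes every point of $\mathcal F$ smoothly into a triple with $P\succ0$ and $N\preceq0$ [4, Proposition 2].

The slices of [1] are compact convex sets $\mathcal Z\subset\mathcal F$ that decode to stabilizing controllers in the identity gauge $P_{12}=I$. Their error-bound constant $C_{\mathcal Z}$ is the diameter of $\mathcal Z$ times the largest norm of the derivative of the decoding map.

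Fix a reference point $\mathbf z^\star\in\mathcal F$ with level $\gamma^\star$. Upper bounds will be measured against $\gamma^\star$, which equals $J^*$ when $\mathbf z^\star$ is optimal.

**Definition 2.** Let $\kappa\ge1$. A certificate is *$\kappa$-conditioned* if each of the following is at most $\kappa$:

- the operator norms of the plant matrices and of $K$, $P$, $P^{-1}$ and $P_{12}^{-1}$;
- $\sup_\omega\|(i\omega I-A_{\rm cl})^{-1}\|_{\rm op}$;
- $\gamma$ and $\|\mathbf z-\mathbf z^\star\|$.

By compactness, every slice of [1] is $\kappa$-conditioned for some $\kappa$. Below, $C$, $c$ and implied constants are positive and depend only on $\kappa$, never on dimensions.

Since $U=-P_{22}^{-1}P_{12}^\top X$, we have $\|U^{-1}\|_{\rm op}\le C$. Within distance $r_0=1/(2\kappa^3)$ of $K$, a Neumann series bounds the resolvent on the imaginary axis by $2\kappa$. On this ball all controllers are therefore stabilizing, all peak signals have norm at most $C$, and $J$ is $C$-Lipschitz.

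### C. Oracles and INGD

A *peak oracle* returns $J(K)$ and one peak subgradient. The *full oracle* returns $J(K)$ and the set $\partial J(K)$. Outside $\mathcal C$, both return $\infty$. A *method* is any measurable, adaptive, randomized rule for choosing queries and an output.

INGD [9], [10] has a radius $\delta$ and a tolerance $\tau$. At an iterate $K$, it obtains a fresh subgradient $g$ from a peak oracle and repeats the following.

1. If $\|g\|\le\tau$, stop at $K$.
2. Let $K^+=K-\delta g/\|g\|$. If $J(K^+)<J(K)-\delta\|g\|/4$, leave the loop with next iterate $K^+$.
3. Otherwise query $g'$ at a uniform point of $[K,K^+]$, and replace $g$ by the shortest vector in $[g,g']$.

## III. A hard family on the identity-gauge slice

For $\Theta\in\mathbb R^{d\times d}$, consider the plant
$$\begin{aligned}z_1&=u_1-\Theta w_1+w_2,& z_2&=w_1,& y_1&=w_1,\\ \dot x&=-x+\tfrac12w_0+u_0,& z_0&=\tfrac12x,& y_0&=x.\end{aligned} \tag{5}$$
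Signals with index $1$ or $2$ lie in $\mathbb R^d$, and the others are scalar. The controllability and observability assumptions hold.

The unknown $\Theta$ enters only $D_{11}$. Hence neither $\mathcal C$ nor the subgradient attached to a given $(K,\omega,w,\zeta)$ depends on it.

Let $K(D)$ be the controller $u_1=Dy_1$, $u_0=0$, $\dot\xi=-\xi$. Let $\phi(t)=(t+\sqrt{t^2+4})/2$, so that $\phi(0)=1$ and $\frac12\le\phi'\le1$ on $[0,\infty)$.

**Lemma 3.** *The plants (5) have the following properties.*

*(i) We have $J^*=1$ and $J(K(D))=j(D):=\phi(\|D-\Theta\|_{\rm op})$. If $J(K)\le1+\varepsilon$, then the $(u_1,y_1)$ block $D$ of $D_K$ satisfies $\|D-\Theta\|_{\rm op}\le2\varepsilon$.*

*(ii) Every peak subgradient at $K(D)$ is supported on the block $D$, and is a subgradient of the convex function $j$.*

*(iii) If $\|\Theta\|\le1$, there is a slice $\mathcal Z_\Theta$ containing exact certificates for all $K(D)$ with $\|D\|\le2$, including $K(0)$ and the optimal $K(\Theta)$. They share one matrix $P$. With the optimum as reference point, $\kappa$ and $C_{\mathcal Z_\Theta}$ are bounded by absolute constants.*

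*Proof.* A singular value decomposition shows that $S=\left[\begin{smallmatrix}D-\Theta&I\\I&0\end{smallmatrix}\right]$ has operator norm $j(D)$. For every controller, $S$ is a submatrix of $D_{\rm cl}$. For $K(D)$, we have $T(s)=\operatorname{diag}(S,\frac1{4(s+1)})$. This proves (i).

Every peak of $K(D)$ has $w_0=\zeta_0=0$, hence $v=p=0$. Its subgradient is $\operatorname{Re}(\zeta_1w_1^*)$, placed in the block $D$. This is the slope of an affine minorant of $j$ that is tight at $D$, which proves (ii).

For (iii), take $P=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and $\gamma\ge j(D)$. The matrix $N$ splits into two blocks. The static block is negative semidefinite because $\gamma\ge\|S\|_{\rm op}$. For the dynamic block, use $\gamma\ge1$, a Schur complement, and
$$\tfrac14(Pe_1e_1^\top P+e_1e_1^\top)\preceq\tfrac32I\preceq2P.$$
By (3), only $L=\operatorname{diag}(D,0)$ and $\gamma$ vary in the lifted point. So the conditions $\|D\|\le2$ and $j(D)\le\gamma\le4$ define a compact convex set $\mathcal Z_\Theta$ of bounded diameter. The factors in (3), and the inverses of the two outer factors, have bounded operator norms. This bounds $\kappa$ and $C_{\mathcal Z_\Theta}$. ∎

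## IV. Oracle lower bounds

All constants in this section are absolute.

### A. Arbitrary randomized methods

We first describe what one answer reveals about $\Theta$. It confines $\Theta$ to part of an affine subspace of codimension $O(d)$, and it tilts the conditional law by a polynomial of degree $O(d)$. Ignoring the restriction to that part costs only a factor $e^{O(d)}$ in total.

**Lemma 4** (One query). *Fix $d\ge2$, $K\in\mathcal C$ and an affine subspace $\Lambda\subset\mathbb R^{d\times d}$. There is a finite disjoint union $\mathcal G$ of manifolds with the following data for each $G\in\mathcal G$: an affine subspace $\Lambda_G$ of codimension less than $4d$ in $\Lambda$, a set $\Omega_G\subset\Lambda_G$, and a polynomial $\chi_G$ of degree less than $4d$.*

*For $\Theta\in\Omega_G$, the set $\partial J(K)$ is constant and $J(K)$ is affine in $\Theta$. For every Borel function $\psi\ge0$,*
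$$\int_{\mathcal G}\int_{\Omega_G}\psi|\chi_G|=\int_\Lambda\psi,\qquad \int_{\mathcal G}\int_{\Lambda_G}\psi|\chi_G|\le e^{Cd}\int_\Lambda\psi. \tag{6}$$

*Proof.* Identify $\Lambda$ with a Euclidean space. For $\alpha=(\omega,w,\zeta)$, the function $\varphi_\alpha(\Theta)=\operatorname{Re}\zeta^*T(i\omega)w$ is affine on $\Lambda$. Its slope is the projection of $-\operatorname{Re}(\zeta_1w_1^*)$. Thus $f=\max_\alpha\varphi_\alpha$, which is the cost of $K$ as a function of $\Theta$, is convex and semialgebraic. Let $f^*$ be its conjugate and put $\ell_G(\Theta)=\langle G,\Theta\rangle-f^*(G)$.

*The answer is determined by a slope and a value.* Suppose $f$ is differentiable at $\Theta$ with gradient $G$. Then $\alpha$ is a peak exactly when $\varphi_\alpha=\ell_G$ on $\Lambda$. So $G$ determines the set of peaks, and hence $\partial J(K)$. Moreover $J(K)=\ell_G(\Theta)$. The possible gradients lie in a linear image of the matrices of rank at most two, a set of dimension less than $4d$.

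*The fibers are flat.* A semialgebraic map can be stratified so that each stratum is mapped submersively onto a stratum, with any prescribed finite smoothness [20]. Applied to $\nabla f$, this gives disjoint manifolds $\mathcal G_j$ and disjoint open sets $O_j$ covering almost all of $\Lambda$, such that $\nabla f:O_j\to\mathcal G_j$ is a surjective submersion. Local sections show that $f^*$ is smooth on $\mathcal G_j$. Put $\mathcal G=\bigcup_j\mathcal G_j$.

For $G\in\mathcal G_j$, let $\Omega_G$ be its fiber in $O_j$. Let $\Lambda_G$ be the set of $\Theta$ for which $G$ is a critical point of $G'\mapsto\ell_{G'}(\Theta)$ on $\mathcal G_j$. This set is a translate of the normal space at $G$, so it has codimension $\dim\mathcal G_j$. It contains $\Omega_G$, because there $G$ is a maximizer. The two sets have the same dimension, so $\Omega_G$ is open in $\Lambda_G$.

*Change of variables.* For $\Theta\in\Lambda_G$, let $\chi_G(\Theta)$ be the Hessian determinant at this critical point. The Hessian is affine in $\Theta$, so $\deg\chi_G\le\dim\mathcal G_j$. For a zero-dimensional stratum, set $\chi_G=1$.

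The map $(G,\Theta)\mapsto\Theta$, defined on the bundle of the spaces $\Lambda_G$, has Jacobian $|\chi_G(\Theta)|$. Indeed, its derivative is block triangular, with the identity on normal directions and minus the Hessian on tangent directions. On the pairs with $\Theta\in\Omega_G$, it is a diffeomorphism onto $\bigcup_jO_j$. This gives the equality in (6).

By the area formula, the inequality in (6) follows once we show that each $\Theta$ has at most $e^{Cd}$ preimages with $\chi_G(\Theta)\ne0$.

*Counting preimages.* If $\Theta\in\Lambda_G$, then $\ell_G(\Theta)$ is a critical value of $\alpha\mapsto\varphi_\alpha(\Theta)$. To see this, take a peak $\alpha$ common to $\Omega_G$. The equation $\partial_\alpha\varphi_\alpha(\Theta)=0$ is affine in $\Theta$ and holds on $\Omega_G$. It therefore holds on all of $\Lambda_G$.

Now let $G_1,\dots,G_m$ be distinct preimages of $\Theta$ with nonzero Jacobian. By the implicit function theorem, each continues to a smooth critical point $G_i(\Theta')$ for $\Theta'$ near $\Theta$. The functions $\ell_{G_i(\Theta')}(\Theta')$ have the distinct gradients $G_i$ at $\Theta$. They therefore take $m$ distinct values at some nearby $\Theta'$. So $m$ is at most the number of critical values of $\alpha\mapsto\varphi_\alpha(\Theta')$.

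Write $\omega=s_1/s_2$ with $(s_1,s_2)$ on the unit circle. The closed loop has two states, so this function is rational of bounded degree, without poles, on a product of three spheres in $\mathbb R^{8d+6}$. Its critical set is defined by polynomials of bounded degree. By Sard's theorem, the function is constant on each component of that set. A real variety in $\mathbb R^n$ defined in degree at most $k$ has at most $k(2k-1)^{n-1}$ components [21]. Hence $m\le e^{Cd}$. ∎

**Theorem 5** (Lower bound for all methods). *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon<c$ and $d=\lfloor(20\varepsilon)^{-2}\rfloor$. For every method making at most $c\varepsilon^{-2}$ calls to the full oracle, there is a plant (5) with $\|\Theta\|\le1$ on which its output $K$ satisfies*
$$\Pr\,[J(K)\le J^*+\varepsilon]\le e^{-c\varepsilon^{-4}}.$$

*Proof.* Give $\Theta$ independent $\mathcal N(0,1/(4d^2))$ entries, with joint density $\varrho$. For a deterministic method making $t$ calls, let $\mathcal S$ be the set of $\Theta$ on which it succeeds. We claim that
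$$\int_{\Lambda\cap\mathcal S}|\pi|\varrho\ \le\ e^{Cdt}\,3^{m+4dt}\,e^{-d^2/8}\int_\Lambda|\pi|\varrho \tag{7}$$
for every polynomial $\pi$ of degree at most $m$ and every affine subspace $\Lambda$ of dimension at least $d^2/2+4dt$.

First let $t=0$. By Lemma 3(i), $\mathcal S$ lies in a Frobenius ball of radius $2\varepsilon\sqrt d$. Normalize $\varrho$ to a Gaussian probability measure on $\Lambda$, and put $n=\dim\Lambda$. Multiplying the volume of the ball by the maximum density bounds its probability by
$$(16e\,\varepsilon^2d^3/n)^{n/2}\le(0.08e)^{n/2}\le e^{-d^2/4}.$$
Gaussian hypercontractivity states that $\|\pi\|_{L^4}\le3^{m/2}\|\pi\|_{L^2}$ [22]. With Hölder's inequality, it gives $\|\pi\|_{L^2}\le3^m\|\pi\|_{L^1}$. The Cauchy–Schwarz inequality now proves (7).

For the inductive step, a query outside $\mathcal C$ reveals nothing. Otherwise apply Lemma 4 to the first query. Cut each $\Lambda_G$ into the level sets of $\ell_G$, which have dimension at least $\dim\Lambda-4d$.

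On the part of one level set that lies in $\Omega_G$, the first answer is fixed. The rest of the run is then a fixed method with $t-1$ calls. Apply the inductive hypothesis to that method, on the whole level set, with the polynomial $\pi\chi_G$. Integrating over the levels gives
$$\int_{\Omega_G\cap\mathcal S}|\pi\chi_G|\varrho\le e^{Cd(t-1)}3^{m+4dt}e^{-d^2/8}\int_{\Lambda_G}|\pi\chi_G|\varrho .$$
Integrating over $G$ and using both parts of (6) proves (7).

Take $\pi=1$ and $\Lambda=\mathbb R^{d\times d}$. If $t/d$ is below a small absolute constant, the success probability is at most $e^{-d^2/16}$. Conditioning on the random seed extends this bound to randomized methods. Finally, $\mathbb E\|\Theta\|^2=1/4$, so $\|\Theta\|\le1$ with probability at least $3/4$. Some such $\Theta$ has success probability at most $\frac43e^{-d^2/16}$. ∎

### B. INGD with a fixed radius

A large radius limits the accuracy of INGD. A small radius makes it rebuild a high-rank direction many times.

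**Theorem 6** (Lower bound for INGD). *There is an absolute constant $c>0$ with the following property. For every $0<\varepsilon<c$, radius $\delta>0$ and tolerance $\tau\ge0$, there is a plant (5) with $d\le\varepsilon^{-2}$ and $\|\Theta\|\le1$ such that the following holds surely, for every peak oracle. During the first $c\varepsilon^{-3}$ calls of INGD started at $K(0)$, every iterate has an exact certificate in $\mathcal Z_\Theta$, and no iterate is $\varepsilon$-optimal.*

*Proof.* By Lemma 3(ii), all queries have the form $K(D)$.

If $\delta\ge6\varepsilon$, take $d=1$ and $\Theta=3\varepsilon$. The initial gap exceeds $\varepsilon$, and neither $D=\delta$ nor $D=-\delta$ lowers the cost. So INGD never moves.

If $\delta<6\varepsilon$, take $\rho=96\varepsilon$, $d=\lfloor\rho^{-2}\rfloor$ and $\Theta=\rho I$. Let $k_0=\lfloor1/(4\delta)\rfloor$. For $k\le k_0$, the $k$th iterate has $\|D_k\|\le1/4$, so it lies on the exact slice. It also satisfies
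$$t_k:=\|D_k-\Theta\|_{\rm op}\ge\rho-\frac1{4\sqrt d}\ge\frac\rho2\ge8\delta .$$
In particular, it is not $\varepsilon$-optimal. It remains to show that completing $k_0$ steps takes $\Omega(\varepsilon^{-3})$ calls.

The function $j$ is convex and $1$-Lipschitz. Hence every subgradient $g$ at a point $D'$ within $\delta$ of $D_k$ satisfies
$$\langle g,D_k-\Theta\rangle\ge j(D')-1-\delta\ge t_k/2-2\delta\ge t_k/4 .$$
The accepted direction $g_k$ is a convex combination of $m_k$ such subgradients, all obtained during step $k$. Its nuclear norm is therefore at least $1/4$, and its rank is at most $2m_k$. So $\|g_k\|\ge1/(4\sqrt{2m_k})$.

The total decrease is at most $\phi(\rho)-1\le\rho$. The acceptance test then gives $\sum_{k<k_0}m_k^{-1/2}\le16\sqrt2\,\rho/\delta$. By Jensen's inequality,
$$\sum_{k<k_0}m_k\ge\frac{k_0^3\delta^2}{512\rho^2}=\Omega\Big(\frac1{\delta\varepsilon^2}\Big)=\Omega(\varepsilon^{-3}).\qquad∎$$

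## V. A sharp Goldstein error bound

To approach these lower bounds, we must combine subgradients from different controllers while using a certificate at only one of them. The certificate predicts the nearby costates only up to a square-root error. We cancel the first-order effect of that error by splitting the signals into a control part and an estimation part. This splitting is a dual counterpart of the two projected inequalities of Gahinet and Apkarian [16].

**Theorem 7** (Aggregated error bound). *Let $(K_0,P,\gamma)$ be $\kappa$-conditioned. For $i=1,\dots,m$, let $\|K_i-K_0\|\le r\le r_0$ and $g_i\in\partial J(K_i)$, and let $\lambda_i\ge0$ sum to one. Define*
$$\theta=\Big\|\sum_i\lambda_i\begin{bmatrix}I\\K_i^\top\end{bmatrix}g_i\begin{bmatrix}I&K_i^\top\end{bmatrix}\Big\|,\qquad \beta=\sum_i\lambda_i\big(\gamma-J(K_i)+\langle g_i,K_i-K_0\rangle\big).$$
*Then $\gamma-\gamma^\star\le C(\theta+\max\{\beta,0\}+r^2)$.*

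*Proof.* By Proposition 1, after repeating controllers we may assume that each $g_i$ is a peak subgradient. Put $s=\max\{\beta,0\}+r^2$.

*Step 1: the costate error.* Fix $i$ and take the signals of its peak. Put
$$E=K_i-K_0,\quad \nu=(v,w,\zeta),\quad e=p-Pv,\quad \sigma=-\tfrac12\nu^*N\nu\ge0.$$
Here $N$ and $A_{\rm cl}$ belong to $K_0$. Let $\hat B=\operatorname{diag}(B_2,I)$ and $\hat C=\operatorname{diag}(C_2,I)$, and let $\beta_i$ be the $i$th bracket in $\beta$. The state and costate equations of $K_i$, together with $\operatorname{Re}v^*P\dot v=0$, give
$$\sigma=\beta_i-\operatorname{Re}(e^*\hat BE\hat y),\qquad (N\nu)_1=-\dot e-A_{\rm cl}^\top e-P\hat BE\hat y-\hat C^\top E^\top\hat q,$$
where $(N\nu)_1$ is the first block.

Since $N\preceq0$, we have $\|N\nu\|^2\le C\sigma$. The second identity and the resolvent bound then give $\|e\|+\|\dot e\|\le C(\sqrt\sigma+r)$. This also holds at $\omega=\infty$, where $e=0$. Substituting into the first identity gives $\sigma\le2\beta_i+Cr^2$. Hence
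$$\sum_i\lambda_i\big(\sigma_i+\|e_i\|^2+\|\dot e_i\|^2\big)\le Cs. \tag{8}$$

*Step 2: splitting the signals.* From now on, a signal $f$ denotes the real matrix with columns $\sqrt{\lambda_i}\operatorname{Re}f_i$ and $\sqrt{\lambda_i}\operatorname{Im}f_i$. Then $fh^\top=\sum_i\lambda_i\operatorname{Re}(f_ih_i^*)$ and $\|w\|=\|\zeta\|=1$. Whenever $f,h$ are fixed real linear functions of $(v,p)$,
$$\dot fh^\top+f\dot h^\top=0. \tag{9}$$

Stack $\mathsf y=(y,\xi,u,\dot\xi)$ and $\mathsf q=(q,p_2,\eta,-\dot p_2)$. By (1), $\|\mathsf q\mathsf y^\top\|=\theta$. Let $\Pi$ project onto the eigenspaces of $\mathsf y^\top\mathsf y$ with eigenvalue greater than $\theta$, and let $\Pi'=I-\Pi$. The singular value decomposition of $\mathsf y$ gives
$$\|\mathsf y\Pi'\|_{\rm op}\le\sqrt\theta,\qquad\|\mathsf q\Pi\|\le\sqrt\theta. \tag{10}$$

Call a signal *of type Y* if it equals $S\mathsf y+f\Pi$ with $\|S\|_{\rm op}\le C$ and $\|f\|\le C\sqrt s$. Call it *of type Q* if it equals $S\mathsf q+f\Pi'$ with the same bounds. By (10) and $\Pi'\Pi=0$,
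$$\|hk^\top\|\le C(\theta+s)\quad\text{for $h$ of type Q and $k$ of type Y.} \tag{11}$$

*Step 3: a corrected test vector.* Put
$$a_0=U^{-1}\xi,\quad b_0=P_{12}^{-\top}p_2,\quad e_x=x-Xa_0-b_0,\quad e_p=p_1-a_0-Yb_0 .$$
Writing $e=(e^{(1)},e^{(2)})$, we have $e_x=-P_{12}^{-\top}e^{(2)}$ and $e_p=e^{(1)}+Ye_x$. By (8), these two signals and their dotted versions have norm at most $C\sqrt s$. Define
$$a=a_0+e_p\Pi,\qquad b=b_0+e_x\Pi',\qquad\mu=(a,b,w,\zeta).$$
The vector corresponding to $\nu$ in lifted coordinates is $(a_0,b_0+e_x,w,\zeta)$. It differs from $\mu$ by at most $C\sqrt s$. Since $-\mathcal M(\mathbf z)$ is positive semidefinite with operator norm at most $C$, (8) yields
$$-\langle\mu,\mathcal M(\mathbf z)\mu\rangle\le Cs. \tag{12}$$

*Step 4: the coefficients in (4) are small.* The signals $a$ and $x-b=Xa_0+e_x\Pi$ are of type Y. The signals $b$ and $p_1-a=Yb_0+e_p\Pi'$ are of type Q. Hence $\bar y=y-C_2(x-b)$ is of type Y, and $\bar q=q-B_2^\top(p_1-a)$ is of type Q. The coefficients of $M,H,F,L$ in (4) are $ba^\top,b\bar y^\top,\bar qa^\top,\bar q\bar y^\top$. By (11), each has norm at most $C(\theta+s)$.

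For $X$, put $a'=\dot a_0+\dot e_p\Pi$. By (1),
$$A^\top a+C_1^\top\zeta=-a'-\big(Y\dot b_0+\dot e_p\Pi'+C_2^\top\eta+A^\top(p_1-a)\big).$$
The bracket is of type Q, so (11) covers its product with $a^\top$. Since $X$ is symmetric, it remains to bound the symmetric part of $a'a^\top$. By (9), $\dot a_0a_0^\top$ is skew, and
$$\dot a_0\Pi e_p^\top+a_0\Pi\dot e_p^\top=-\dot a_0\Pi'e_p^\top-a_0\Pi'\dot e_p^\top .$$
By (10), this has norm at most $C\sqrt{\theta s}$. The remaining term $\dot e_p\Pi e_p^\top$ has norm at most $Cs$.

For $Y$, put $b'=\dot b_0+\dot e_x\Pi'$. The plant equation gives
$$Ab+B_1w=b'+\big(X\dot a_0+\dot e_x\Pi-B_2u-A(x-b)\big),$$
and the bracket is of type Y. The symmetric part of $b'b^\top$ is bounded as above, with $\Pi$ and $\Pi'$ exchanged and using the second bound in (10).

*Step 5: comparison.* Subtract (4) at $\mathbf z$ from (4) at $\mathbf z^\star$. Step 4 and $\|\mathbf z^\star-\mathbf z\|\le\kappa$ give
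$$0\ge\tfrac12\langle\mu,\mathcal M(\mathbf z^\star)\mu\rangle\ge\tfrac12\langle\mu,\mathcal M(\mathbf z)\mu\rangle+\gamma-\gamma^\star-C(\theta+s).$$
Together with (12), this proves the theorem. ∎

**Corollary 8.** *If $(K,P,\gamma)$ is $\kappa$-conditioned and $0\le\delta\le r_0$, then*
$$J(K)-\gamma^\star\le C\big(\operatorname{dist}(0,\partial_\delta J(K))+\delta+\gamma-J(K)\big).$$

*Proof.* Write $g\in\partial_\delta J(K)$ as $\sum_i\lambda_ig_i$, and apply Theorem 7 with $r=\delta$. The Lipschitz bound gives $\theta\le C(\|g\|+\delta)$ and $\beta\le\gamma-J(K)+C\delta$. ∎

**Remark 9** (Sharpness). Consider $K(0)$ in the family (5).

- For $d=1$ and $\Theta=\delta$, the Goldstein residual is zero and the gap is at least $\delta/2$.
- For $\Theta=d^{-1/2}I$, averaging the $d$ diagonal subgradients gives a Clarke residual of at most $d^{-1/2}$. The gap is at least $d^{-1/2}/2$.

Thus neither the radius nor the residual can appear with a higher power and a dimension-free constant.

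The corollary also does not follow from a uniform bound on the modulus $\psi_K$ of [1]. For $d=1$ and $\Theta=\delta/2$, the gradients at $K(0)$ and $K(\delta)$ differ by at least one, however small $\delta$ is.

## VI. Rates along certified runs

Besides INGD, we use a restarted form of the online-to-nonconvex method of Cutkosky, Mehta and Orabona [11]. Let $\Gamma=\Gamma(\kappa)$ be the bound on subgradient norms from Section II-B.

An *epoch* with radius $r\le r_0$ and length $m$ starts at the current iterate $K_0$, with $h=r/m$ and $W_1=0$. For $t=1,\dots,m$, it does the following.

1. Set $K_t=K_{t-1}+W_t$ and evaluate $J(K_t)$.
2. Query $g_t$ at a uniform point $K_t'$ of $[K_{t-1},K_t]$.
3. Let $W_{t+1}$ be the projection of $W_t-hg_t/(\Gamma\sqrt m)$ onto the ball of radius $h$.

The next iterate is the point of lowest cost among all $K_t$ and $K_t'$.

**Theorem 10** (Conditional upper bounds). *Fix $\kappa$ and $0<\varepsilon<1/2$, and let $c_0=c_0(\kappa)>0$ be sufficiently small. Call a controller certified if it has a $\kappa$-conditioned certificate with slack at most $c_0\varepsilon$. Count oracle calls until the iterate has cost at most $\gamma^\star+\varepsilon$ or is not certified. The expected count is at most:*

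*(a) $C\varepsilon^{-3}\log(1/\varepsilon)$ for INGD with $\delta=\tau=c_0\varepsilon$;*

*(b) $C\varepsilon^{-5/2}\log(1/\varepsilon)$ for epochs with $r=c_0\sqrt\varepsilon$ and $m=\lceil(c_0\varepsilon)^{-2}\rceil$;*

*(c) $C\varepsilon^{-2}\log(1/\varepsilon)$ for epochs with $r=r_0$ and the same $m$, if we also stop counting after an epoch that violates this Lipschitz condition: the points $K_t'$ have exact $\kappa$-conditioned certificates with $\|P_t-P_{t-1}\|\le\kappa\|K_t'-K_{t-1}'\|$.*

*Proof.* Let $\Delta\in(\varepsilon,C]$ be the gap of a certified iterate above $\gamma^\star$.

(a) By Corollary 8, every vector $g$ of the inner loop has $\|g\|\ge c\Delta>\tau$. So INGD does not stop, and each accepted step multiplies $\Delta$ by at most $1-c\varepsilon$. Hence there are at most $C\varepsilon^{-1}\log(1/\varepsilon)$ steps.

We bound the inner loop as in [9], [10]. After a failed test, (2) gives $\mathbb E\langle g',g\rangle\le\|g\|^2/4$. Giving $g'$ the weight $\|g\|^2/(8\Gamma^2)$ shows that $\|g\|^2$ decreases in expectation by at least $\|g\|^4/(8\Gamma^2)$.

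Let $a_k$ be the expectation of $\|g\|^2$ on the event that the loop is still running after $k$ rounds. Then $a_{k+1}\le a_k-a_k^2/(8\Gamma^2)$, so $a_k\le8\Gamma^2/k$. Each block of $\lceil16\Gamma^2/\tau^2\rceil$ rounds therefore ends the loop with probability at least $1/2$. This proves (a).

(b) Let $\Delta'\ge0$ be the decrease achieved by an epoch, and put
$$\bar s=\frac1m\max_{k\le m}\Big\|\sum_{t\le k}g_t\Big\|.$$
For any $W$ with $\|W\|\le h$, telescoping $\|W_t-W\|^2$ gives
$$\sum_{t\le k}\langle g_t,W_t-W\rangle\le h\Gamma\sqrt m\qquad(k\le m).$$
By (2), $J(K_k)-J(K_0)-\sum_{t\le k}\langle g_t,W_t\rangle$ is a martingale whose increments have variance at most $h^2\Gamma^2$. Kolmogorov's inequality bounds it by $2h\Gamma\sqrt m$ for all $k$, with probability at least $3/4$. On that event, choosing $k$ and $W$ optimally gives
$$\Delta'\ge r\,(\bar s-3\Gamma/\sqrt m). \tag{13}$$

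Apply Theorem 7 to the points $K_t'$ with equal weights. Their total variation is at most $r$. Summation by parts therefore gives $\theta\le C\bar s$ and $\beta\le c_0\varepsilon+\Delta'+C\bar s$. For small $c_0$, it follows that
$$\Delta\le C(\bar s+\Delta'). \tag{14}$$
Together, (13) and (14) imply $\Delta'\ge cr\Delta$. An epoch never increases the cost, so the expected number of epochs is at most $Cr^{-1}\log(1/\varepsilon)$. Each uses $O(\varepsilon^{-2})$ calls.

(c) It suffices to prove (14) for $r=r_0$. Following the proof of [1, Theorem 10], decode the segment from the lifted point $\mathbf z_t$ of $K_t'$ to $\mathbf z^\star$, keeping $P_{12}$ fixed. Let $V_t$ be the initial velocity of the resulting controller curve. Near its start, the cost is at most the affine level $\gamma$, with equality at the start. Thus
$$\langle g_t,V_t\rangle\le J'(K_t';V_t)\le\gamma^\star-J(K_t').$$

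By (3), $V_t$ is a sum of a bounded number of matrix products. Each has one factor from $\mathbf z^\star-\mathbf z_t$. All factors have bounded operator norm and are Lipschitz in $(K_t',P_t)$. Hence $\|V_t\|\le C$ and $\sum_t\|V_t-V_{t-1}\|\le C$. Averaging over $t$ and summing by parts gives $\Delta-\Delta'\le C\bar s$, which implies (14). ∎

## VII. Conclusion

On uniformly conditioned exact slices, no first-order method has a dimension-free rate better than $\varepsilon^{-2}$, and fixed-radius INGD has none better than $\varepsilon^{-3}$. Up to a logarithm, INGD attains its limit along certified runs, and a momentum method attains the general limit when the certificates are also exact and Lipschitz. The conversion from Goldstein stationarity to value is linear and needs no continuity assumption.

Our hard plants have one state, and their difficulty lies in a large feedthrough channel. It remains open whether plant dynamics with rapidly varying certificates can force an exponent larger than $2$. Theorem 10 shows that along certified runs the exponent is at most $5/2$.
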